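# The minimax detection boundary for Gaussian graphical models over the whole sparse regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test that a diverging block of $p_1$ out of $p$ Gaussian variables has no edges in the conditional independence graph, based on $n$ observations. Let $q=p_1(p_1-1)/2$. Under the alternative, at least $\lfloor q^{1-\beta}\rfloor$ partial correlations in the block have magnitude at least $(2r\log q/n)^{1/2}$, and at most $p_1$ others are nonzero. We assume bounded variances, covariance eigenvalues bounded away from zero, and at most $s$ nonzero entries in each row of the precision matrix. If $s\log p=o\{(n\log q)^{1/2}\}$, we prove that the minimax detection boundary is the Ingster–Donoho–Jin curve for every $\beta\in(1/2,1)$. This closes the gap between the bounds of Qiu and Guo (2024), which agree on the whole interval only for blocks of size at most of order $n^{1/2}$. It also removes their assumptions of polynomial dimension and bounded degree within the block. The boundary is attained by a polynomial-time thresholding test in which exceedance indicators are centred by polynomials rather than constants. When $\log p=o\{(n\log q)^{1/2}\}$ and at least $np^{\zeta}$ variables lie outside the block for some $\zeta>0$, the condition on $s$ is also necessary for the whole curve to be the boundary.

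**Keywords:** detection boundary, higher criticism, minimax, orthogonal polynomials, precision matrix, sparse and weak signal

## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. A basic question about a group of variables is whether it contains any edge once all other variables are accounted for. The question is hardest when the edges are few and too weak to be found one at a time.

Sparse precision matrices can be estimated by nodewise regression (Meinshausen & Bühlmann, 2006), and bias-corrected estimators permit inference on single entries (Liu, 2013; Ren et al., 2015). With $n$ observations, $p$ variables and row sparsity $s$, these estimators have a remainder of order $s\log p/n$. The remainder is negligible for one entry if $s=o(\sqrt n/\log p)$, but it accumulates in a statistic that combines many entries.

For global hypotheses, Xia et al. (2015) obtained the signal rate $(\log p/n)^{1/2}$ with a maximum test. Sharp constants go back to Ingster (1997) and Donoho and Jin (2004), who identified a boundary $\mathrm{DB}(\beta)$ for normal means with sparsity index $\beta\in(1/2,1)$. Chen et al. (2023) showed that this curve is a lower boundary for covariance testing and attained it on part of the range of $\beta$.

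The closest work is that of Qiu and Guo (2024), who tested a block of $p_1$ variables under $n\asymp p^\xi$, $p_1\asymp p^\gamma$ and $s=O(n^\nu)$ with $\nu<1/2$. They proved that $\mathrm{DB}(\beta)$ is a lower boundary for $\beta>\max\{1/2,(3-\xi/\gamma)/4\}$. For blocks of bounded degree, their multi-level thresholding test attains it when
$$
\beta\ge (3-c_*)/4,\qquad c_*=\min\{(\xi/\gamma)(1/2-\nu),1\}. \tag{1.1}
$$
The whole curve is thus obtained only if $p_1=O(n^{1/2-\nu})$. For larger blocks, it remained open whether the gap reflects a real cost of the unknown nuisance parameters.

In this article we show that it does not. Let $q=p_1(p_1-1)/2\to\infty$. Over the parameter spaces of Section 2, which contain those of Qiu and Guo, we prove three results.

1. The lower bound $\mathrm{DB}(\beta)$ holds for every $\beta\in(1/2,1)$ when $\log q=o(n)$.
2. One test attains it for every $\beta\in(1/2,1)$ when $s\log p=o\{(n\log q)^{1/2}\}$.
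3. This sparsity condition is necessary for attaining the whole curve, provided that $\log p=o\{(n\log q)^{1/2}\}$ and $p-p_1\ge np^\zeta$ for some $\zeta>0$.

The main device is to subtract from each exceedance indicator its projection on polynomials of degree $o(\log q)$. This suppresses both the bias and the dependence caused by estimated nuisance parameters, while retaining the signal.

Several ingredients have precedents. Efron (2007) corrected tail counts for correlation by a low-order term, and Arcones (1994) bounded covariances through Hermite rank. Mackey et al. (2018) used higher-order orthogonality against nuisance errors. Our intermediate problem has an imprecise null hypothesis in the sense of Kania et al. (2025). Our first lower bound uses a random matching, as Qiu and Guo do, with cycle and Hermite calculations familiar from correlation detection (Wu et al., 2020; Elimelech & Huleihel, 2024). The second builds on the idea of hiding weak common neighbours, used for estimation by Ren et al. (2015). The power analysis combines a second moment bound with concentration, a device due to Frieze (1990).

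Section 2 defines the problem and Section 3 gives the lower bounds. Section 4 constructs the test. Sections 5 and 6 treat its size and power, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Hypotheses and parameter spaces

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors with unknown $\mu$, and let $\Omega=\Sigma^{-1}=(\omega_{jk})$. Partition the variables into the block $\mathcal A_1=\{1,\dots,p_1\}$ and its complement $\mathcal A_2$, of size $p_2=p-p_1\ge0$. Write $\rho_{jk}=-\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$ for the partial correlations. A *pair* is a two-element subset $e=\{j,k\}$ of $\mathcal A_1$, so there are $q$ pairs. We test
$$
H_0:\rho_e=0\text{ for all pairs }e\qquad\text{vs.}\qquad H_a:\rho_e\ne0\text{ for some pair }e. \tag{2.1}
$$

Throughout, $n\to\infty$ and $p_1\to\infty$, and $s\ge2$ may depend on $n$. For $\beta\in(1/2,1)$, put
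$$
L=\log q,\qquad m=\lfloor q^{1-\beta}\rfloor,\qquad \kappa_n=\frac{s\log p}{\sqrt{nL}}.
$$
Fix $C_0\ge2$ and define
$$
\mathcal G(s)=\{\Omega:\ \max_j\sigma_{jj}\le C_0,\ \lambda_{\min}(\Sigma)\ge C_0^{-1},\ \text{each row of $\Omega$ has at most $s$ nonzero entries}\}.
$$
Let $\mathcal G_0(s)$ be the subset satisfying $H_0$. For $r>0$, the alternative class is
$$
\begin{aligned}
\mathcal V(\beta,r,s)=\{\Omega\in\mathcal G(s):\ &|\rho_e|\ge\sqrt{2rL/n}\text{ for at least $m$ pairs},\\
&0<|\rho_e|<\sqrt{2rL/n}\text{ for at most $p_1$ pairs}\}.
\end{aligned} \tag{2.2}
$$

The class $\mathcal U(\beta,r_0,\tau)$ of Qiu and Guo (2024) consists of the matrices in $\mathcal G(C_0n^\nu)$ whose block $\Omega_{\mathcal A_1}$ has at least $m$ edges, all with $|\omega_{jk}|\ge(2r_0L/n)^{1/2}$, diagonal entries at most $\tau$, and at most $C_0$ nonzero entries per row. We take $C_0^{-1}<\tau<C_0$, since all diagonal entries lie in $[C_0^{-1},C_0]$. Clearly
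$$
\mathcal U(\beta,r_0,\tau)\subset\mathcal V(\beta,r_0\tau^{-2},C_0n^\nu). \tag{2.3}
$$
The larger class allows signals to cluster in a few rows, and it allows some edges of arbitrarily small strength.

## 3 Minimax detection boundary

Fix $\alpha\in(0,1)$. Let $\mathcal W_\alpha$ be the set of possibly randomized tests with level $\alpha$ over $\mathcal G_0(s)$ and all $\mu$. The minimax power against a class $\mathcal V$ is
$$
\mathrm{Pow}(\mathcal V)=\sup_{\psi\in\mathcal W_\alpha}\ \inf_{\Omega\in\mathcal V,\,\mu}\mathbb E\psi .
$$
A number $r^*$ is the *minimax detection boundary at $\beta$* if $\mathrm{Pow}\{\mathcal V(\beta,r,s)\}$ tends to $\alpha$ for $r<r^*$ and to 1 for $r>r^*$. The Ingster–Donoho–Jin curve is
$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
$$

**Theorem 1.** Suppose $\log q=o(n)$. For every $\beta\in(1/2,1)$ and $0<r<\mathrm{DB}(\beta)$, we have $\mathrm{Pow}\{\mathcal V(\beta,r,s)\}\to\alpha$ and $\mathrm{Pow}\{\mathcal U(\beta,r\tau^2,\tau)\}\to\alpha$.

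The restriction on $\beta$ in Theorem 1 of Qiu and Guo arises from the paths in the union of two random matchings. Our prior holds the marginal variances fixed. Each path then contributes a factor of at most one to the second moment, and the restriction disappears.

The next theorem shows that a sufficiently dense nuisance graph does raise the boundary.

**Theorem 2.** Let $\beta\in(1/2,1)$. Suppose that $\log p=o(\sqrt{nL})$, and that $\kappa_n\ge\kappa$ and $p_2\ge mnp^{\zeta}$ for constants $\kappa>0$ and $\zeta\in(0,1)$. Then $\mathrm{Pow}\{\mathcal V(\beta,r,s)\}\to\alpha$ whenever
$$
\sqrt r<\sqrt{\mathrm{DB}(\beta)}+\zeta^2\kappa/20 .
$$

In the proof, the two ends of each edge share many undetectable neighbours in $\mathcal A_2$, which cancel part of their correlation.

## 4 Thresholding test with polynomial centring

The test has one tuning sequence $\eta=\eta_n\to0$. Put
$$
n_0=\lceil\eta n\rceil,\qquad N=n-1-n_0,\qquad K=\Big\lceil\frac{5L}{\log(1/\eta)}\Big\rceil,\qquad \Lambda=\sqrt{KL}.
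$$
A Helmert transformation turns the data into $n-1$ independent $N_p(0,\Sigma)$ vectors. The first $n_0$ form the rows of a pilot matrix $\mathbf X_0$. The other $N$ form the main sample.

We first remove the nuisance variables. Let $\hat v$ be the largest diagonal entry of $\mathbf X_0^{\mathrm T}\mathbf X_0/n_0$, and let $\lambda=6\hat v(\log p/n_0)^{1/2}$. For $j\in\mathcal A_1$, compute the nodewise lasso
$$
\hat b^{(j)}\in\operatorname*{argmin}_{b\in\mathbb R^p,\ b_j=1}\Big\{\frac{\|\mathbf X_0b\|^2}{2n_0}+\lambda\sum_{k\ne j}|b_k|\Big\}.
$$
Let $\hat B=(\hat B_1,\hat B_2)$ be the $p_1\times p$ matrix with these rows, with columns split according to $\mathcal A_1$ and $\mathcal A_2$. Write $\|\cdot\|_\infty$ for the largest absolute row sum. If $\|\hat B_1-\mathbf I\|_\infty>1/2$, we reject at once. Otherwise $\hat B_1$ is invertible, and we transform each vector $X$ of the main sample to
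$$
Y=\hat B_1^{-1}\hat BX=X_{\mathcal A_1}+\hat B_1^{-1}\hat B_2X_{\mathcal A_2}. \tag{4.1}
$$
Let $y_j\in\mathbb R^N$ collect the $j$th coordinates of the transformed vectors. For $e=\{j,k\}$, put
$$
z_e=\sqrt N\,\frac{\langle y_j,y_k\rangle}{\|y_j\|\,\|y_k\|}.
$$

If $y_j$ and $y_k$ are independent, $z_e$ has the law $F_N$ with density proportional to $(1-z^2/N)^{(N-3)/2}$ on $|z|<\sqrt N$. Let $H_0,H_1,\dots$ be the orthonormal polynomials of $F_N$, which are rescaled Gegenbauer polynomials. For $t>0$, define $x_t=\sqrt{2tL}$ and
$$
I_t(z)=\mathbb I(|z|>x_t),\qquad P_t=\sum_{k<K}\Big(\int I_tH_k\,dF_N\Big)H_k,\qquad g_t=I_t-P_t .
$$
The single-level and multi-level statistics are
$$
T(t)=\sum_e g_t(z_e),\qquad \mathcal M=\max_{t\in\mathcal T}\,q^{-(1-t)/2}\,T(t),\qquad \mathcal T=\{i/\lceil L\rceil:1\le i\le\lceil L\rceil\}.
$$
The test $\psi_n$ rejects $H_0$ if
$$
\|\hat B_1-\mathbf I\|_\infty>1/2,\quad\text{or}\quad\max_e|z_e|>2\sqrt L,\quad\text{or}\quad\mathcal M>\exp(\sqrt{\Lambda L}). \tag{4.2}
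$$
It runs in polynomial time and does not use $\beta$, $r$ or $C_0$.

The motivation for $P_t$ is as follows. With $K=1$, $T(t)$ would be the numerator of higher criticism, and small biases in the $q$ summands could overwhelm its standard deviation. Orthogonality to all polynomials of degree below $K$ makes such biases enter only at order $K$. A true signal shifts $z_e$ by order $\sqrt L$, so its likelihood ratio lives mainly on degrees of order $L$. Since $K=o(L)$, the signal survives. No fixed lower bound on the threshold is then needed.

## 5 Asymptotics under null hypothesis

We use two conditions.

**Condition 1.** $\kappa_n\to0$, that is, $s\log p=o\{(n\log q)^{1/2}\}$.

**Condition 2.** $\eta\to0$ and $\kappa_n=o(\eta^2)$.

Under Condition 1, the choice $\eta=\kappa_n^{1/3}$ satisfies Condition 2. In the setting of Qiu and Guo, $\kappa_n=O(n^{\nu-1/2}\sqrt{\log n})$, so $\eta=1/\log n$ works for all $\xi$, $\gamma$ and $\nu<1/2$.

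When $\log q\asymp\log p$, Condition 1 reads $s=o\{(n/\log p)^{1/2}\}$. This is weaker than the condition $s=o(\sqrt n/\log p)$ for root-$n$ inference on one entry (Ren et al., 2015). For bounded $s$ it allows any dimension with $\log p=o(n)$.

Let $R$ be the correlation matrix of $Y$ given the pilot sample, and put $h=\sqrt{L/N}$.

**Lemma 1.** Under Conditions 1 and 2, there is an event determined by the pilot sample, with probability tending to 1 uniformly over $\mathcal G(s)$, on which the following hold.

(a) Under $H_0$, $\|\hat B_1-\mathbf I\|_\infty\le1/2$ and $\max_e|R_e|\le\eta h$.

(b) If $\|\hat B_1-\mathbf I\|_\infty\le1/2$ and $\max_e|R_e|\le3h$, then $\max_e|R_e-\rho_e|\le\eta h$.

Even under $H_0$, all $q$ correlations of $Y$ may be nonzero. The next result shows that $T(t)$ is insensitive to them, whatever their pattern. We write $\|U\|_{L^2}=(\mathbb EU^2)^{1/2}$.

**Proposition 1.** Assume Conditions 1 and 2. Let the rows of $(y_1,\dots,y_{p_1})$ be $N$ independent $N(0,R)$ vectors, where $R$ is a nonsingular correlation matrix with $\max_e|R_e|\le3h$. Let $E$ be a set of pairs such that $|R_e|\le\eta h$ for all $e\notin E$. Then, for an absolute constant $C$, all large $n$ and all $t\in(0,1]$,
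$$
\Big\|T(t)-\sum_{e\in E}I_t(z_e)\Big\|_{L^2}\le(q^{1/2}+|E|)\,q^{-t/2}\exp(C\Lambda).
$$

Here $\exp(C\Lambda)=q^{o(1)}$. Taking $E=\emptyset$ leads to size control.

**Theorem 3.** Under Conditions 1 and 2, $\sup_{\Omega\in\mathcal G_0(s),\,\mu}\mathbb P(\psi_n=1)\to0$.

## 6 Power analysis

Under the alternative, we apply Proposition 1 with $E$ equal to the edge set of the block. Up to a controlled remainder, $T(t)$ then counts the exceedances among true edges only.

**Theorem 4.** Under Conditions 1 and 2, for every $\beta\in(1/2,1)$ and $r>\mathrm{DB}(\beta)$,
$$
\inf_{\Omega\in\mathcal V(\beta,r,s),\,\mu}\mathbb P(\psi_n=1)\to1 .
$$
Consequently, under Condition 1, $\mathrm{DB}(\beta)$ is the minimax detection boundary at every $\beta\in(1/2,1)$.

The first corollary completes the phase diagram of Qiu and Guo.

**Corollary 1.** Let $n\asymp p^\xi$, $p_1\asymp p^\gamma$ and $s=C_0n^\nu$, with any $\xi>0$, $\gamma\in(0,1]$ and $\nu\in[0,1/2)$. For every $\beta\in(1/2,1)$, $\mathrm{Pow}\{\mathcal U(\beta,r_0,\tau)\}$ tends to $\alpha$ if $r_0\tau^{-2}<\mathrm{DB}(\beta)$, and to 1 if $r_0\tau^{-2}>\mathrm{DB}(\beta)$. The latter limit is attained by $\psi_n$ with $\eta=1/\log n$.

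For comparison, when (1.1) fails, their Theorem 4 requires
$$
r_0\tau^{-2}>\{\sqrt{8-8c_*}-\sqrt{8-8\beta-4c_*}\}^2/8 .
$$
At $\xi=1/2$, $\gamma=1$, $\nu=1/4$ and $\beta=0.55$, this is about $0.098$, and their lower bound does not apply. Corollary 1 shows that the exact value is $0.05$.

The second corollary shows that Condition 1 is sharp when there are many nuisance variables.

**Corollary 2.** Suppose $\log p=o\{(n\log q)^{1/2}\}$ and $p_2\ge np^\zeta$ for some $\zeta>0$. Then $\mathrm{DB}(\beta)$ is the minimax detection boundary at every $\beta\in(1/2,1)$ if and only if $s\log p=o\{(n\log q)^{1/2}\}$.

## 7 Discussion

Under Condition 1, an unknown sparse nuisance graph has no first-order effect on the detection of rare and weak edges. The results are asymptotic. The critical value in (4.2) comes from a moment bound and is conservative, and we make no claim about finite-sample performance.

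Two theoretical questions remain. When $\kappa_n$ has a positive limit, Theorem 2 gives conditions under which the boundary rises, but it does not determine the new boundary. Also, our power analysis permits at most $p_1$ edges below the signal level, and we do not know whether that restriction can be dropped.

## Appendix: Proofs

The letter $C$ denotes constants depending at most on $C_0$. Inequalities are asserted for all sufficiently large $n$, uniformly over the matrices under consideration.

### A.1 Proof of Theorem 1

Let $\rho=\sqrt{2rL/n}\to0$. Fix disjoint sets $J_1,J_2\subset\mathcal A_1$ of size $d=\lfloor p_1/2\rfloor$, and note that $m=o(d)$. Let $M$ be uniform over the matchings with $m$ edges between $J_1$ and $J_2$. Let $\Sigma_M$ have unit diagonal, entry $\rho$ on the edges of $M$, and zeros elsewhere. Write $\mathbb P_M$ and $\mathbb P_0$ for the laws of the sample under $N(0,\Sigma_M)$ and $N(0,\mathbf I)$. We show that
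$$
\|\mathbb E_M\mathbb P_M-\mathbb P_0\|_{\mathrm{TV}}\to0. \tag{A.1}
$$

This suffices. Multiply all covariance matrices by $\{\tau(1-\rho^2)\}^{-1}$, which preserves (A.1). The alternative precision matrices then have diagonal entries at most $\tau$, at most two nonzero entries per row, and $m$ edges with $\omega_{jk}=-\tau\rho$ and $\rho_{jk}=\rho$. Their eigenvalues tend to $\tau$. They therefore belong to both classes in the theorem, while the null matrix belongs to $\mathcal G_0(s)$.

*Truncation.* We have $d\mathbb P_M/d\mathbb P_0=\prod_{e\in M}\ell_e$, where $\ell_e$ is the likelihood ratio for the two data columns in $e$. For fixed $\theta\in(1,2]$, Gaussian integration gives
$$
\mathbb E_0\ell_e^\theta=(1-\rho^2)^{-n(\theta-1)/2}\{1-(\theta-1)^2\rho^2\}^{-n/2}=q^{r\theta(\theta-1)+o(1)}. \tag{A.2}
$$
Take $\theta=2$ if $\beta\le3/4$, and $\theta=(1-\sqrt{1-\beta})^{-1}$ otherwise. In both cases $(\beta\theta-1)/\{\theta(\theta-1)\}=\mathrm{DB}(\beta)$, so $q^{1-\beta\theta}\mathbb E_0\ell_e^\theta\to0$.

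Put $\bar\ell_e=\ell_e\mathbb I(\ell_e\le q^\beta)$ and $u=m^2/(d-m)^2\asymp q^{1-2\beta}$. Then
$$
m\,\mathbb E_0(\ell_e-\bar\ell_e)\le q^{1-\beta\theta}\mathbb E_0\ell_e^\theta\to0,\qquad
u\,\mathbb E_0\bar\ell_e^2\le Cq^{1-\beta\theta}\mathbb E_0\ell_e^\theta\to0. \tag{A.3}
$$
Hence $\bar{\mathcal L}=\mathbb E_M\prod_{e\in M}\bar\ell_e$ satisfies $\mathbb E_0\bar{\mathcal L}=(\mathbb E_0\bar\ell_e)^m\to1$.

*Second moment.* Let $M'$ be an independent copy of $M$. The expectation $\mathbb E_0\prod_{e\in M}\bar\ell_e\prod_{e\in M'}\bar\ell_e$ factorizes over the components of the multigraph $M\cup M'$. These are of three types.

- A path contributes at most 1. To see this, replace $\bar\ell_e$ by $\ell_e$ and integrate the columns successively from one end. Each integral equals 1, because the marginal law of a column is the same under $\mathbb P_M$ and $\mathbb P_0$.
- A double edge, regarded as a cycle of length 2, contributes $w_1=\mathbb E_0\bar\ell_e^2$.
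- A cycle of length $2k\ge4$ contributes at most $w_k=(1-\rho^{2k})^{-n}$. Indeed, by Mehler's formula the likelihood ratio for one observation is a kernel with eigenvalues $1,\rho,\rho^2,\dots$, and the cycle integral is the trace of its $2k$th power.

Since $n\rho^4=o(L)$, we have $w_k\le w_2=q^{o(1)}$ for $k\ge2$.

Fix $M$. A possible cycle of length $2k$ is determined by a cyclically ordered list of $k$ edges of $M$, so there are at most $m^k$ of them. The probability that $M'$ contains $i\le m$ prescribed disjoint edges is
$$
\frac{m(m-1)\cdots(m-i+1)}{\{d(d-1)\cdots(d-i+1)\}^2}\le\Big\{\frac m{(d-m)^2}\Big\}^i .
$$
Sum over all vertex-disjoint families of possible cycles, including the empty family. By (A.3), this gives
$$
\mathbb E_0\bar{\mathcal L}^2\le\exp\Big(\sum_{k\ge1}w_ku^k\Big)\le\exp\Big(uw_1+\frac{w_2u^2}{1-u}\Big)\to1 .
$$
Thus $\bar{\mathcal L}\to1$ in $L^1(\mathbb P_0)$. The untruncated likelihood ratio dominates $\bar{\mathcal L}$ and has mean 1, so (A.1) follows. ∎

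### A.2 Proof of Theorem 2

Choose $r_1\in(0,\mathrm{DB}(\beta))$ with $\sqrt r\le\sqrt{r_1}+\zeta^2\kappa/20$. Since $L\le2\log p$, the assumptions imply $L=o(n)$. Hence (A.1) holds with $\rho=\sqrt{2r_1L/n}$. Put
$$
D=\lfloor1/\zeta\rfloor+1,\quad k=\Big\lfloor\frac{\kappa\sqrt{nL}}{2D\log p}\Big\rfloor,\quad a^2=\frac{\zeta\log p}{3n},\quad\delta=ka^2,\quad w=\lfloor p_2/k\rfloor .
$$
Then $k\to\infty$, $k^2=o(n)$ and $\delta\to0$. Using $D\le2/\zeta$ and $p_2\ge mnp^\zeta$, we also have
$$
\delta\ge\frac{\zeta^2\kappa}{20}\sqrt{2L/n},\qquad \frac{mkp^\zeta}{w}\le\frac{2k^2}n\to0. \tag{A.4}
$$

*The prior.* Fix $k$ disjoint cells of size $w$ in $\mathcal A_2$. Draw $M$ as in Section A.1. Independently for each $e\in M$, form a set $S_e$ by choosing one element uniformly from each cell.

Let the nuisance vector be $Z\sim N(0,\mathbf I)$. For $e=\{i,j\}\in M$ with $i\in J_1$, let the $i$th and $j$th variables be
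$$
a\sum_{l\in S_e}Z_l+\varepsilon_i\qquad\text{and}\qquad-a\sum_{l\in S_e}Z_l+\varepsilon_j .
$$
Here $(\varepsilon_i,\varepsilon_j)$ is centred Gaussian with variances $1-\delta$ and covariance $\rho+\delta$. An unmatched variable in $\mathcal A_1$ is a standard normal error. The error pairs, the unmatched errors and $Z$ are mutually independent.

Write this model as $X_{\mathcal A_1}=AZ+\varepsilon$ with $V=\mathrm{Cov}(\varepsilon)$. The blocks of $\Omega$ are $V^{-1}$, $-V^{-1}A$ and $\mathbf I+A^{\mathrm T}V^{-1}A$. The edges within $\mathcal A_1$ are therefore exactly those of $M$. By (A.4), their partial correlation is $(\rho+\delta)/(1-\delta)\ge\sqrt{2rL/n}$.

The probability that some index lies in $D$ or more of the sets $S_e$ is at most $p(m/w)^D\le p^{1-\zeta D}\to0$. Outside this event, each row of $\Omega$ has at most $D(k+2)\le s$ nonzero entries. Moreover, the squared operator norm of $A$ is at most $(ka)(2Da)\to0$, so $\Sigma-\mathbf I\to0$ in operator norm. The prior thus gives probability $1-o(1)$ to $\mathcal V(\beta,r,s)$.

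*Comparison with $\mathbb P_M$.* Let $\mathbb Q_M$ be the law of the sample given $M$, averaged over the sets $S_e$. Under both $\mathbb Q_M$ and $\mathbb P_M$, the nuisance sample has the same law, and the matched pairs of columns are conditionally independent given it. Hence
$$
\mathrm{KL}(\mathbb Q_M\|\mathbb P_M)\le m\log(1+\chi^2),
$$
where $\chi^2$ is the chi-square divergence for one matched pair together with $Z$.

Under both models, the sum of the two variables has variance $2(1+\rho)$ and is independent of their difference and $Z$. The difference divided by $\sqrt{2(1-\rho)}$ is standard normal. Its covariance with $Z$ is zero under $\mathbb P_M$, and equals $v_S=a\sqrt{2/(1-\rho)}\,\mathbf 1_S$ given $S_e=S$. For independent copies $S,S'$, Gaussian integration gives
$$
1+\chi^2=\mathbb E(1-\langle v_S,v_{S'}\rangle)^{-n}\le\mathbb E\exp(3na^2|S\cap S'|)\le\exp(kp^\zeta/w),
$$
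because $|S\cap S'|$ is binomial with parameters $k$ and $1/w$.

By (A.4), the Kullback–Leibler divergence tends to zero uniformly in $M$. Pinsker's inequality and (A.1) give $\|\mathbb E_M\mathbb Q_M-\mathbb P_0\|_{\mathrm{TV}}\to0$. ∎

### A.3 Proof of Lemma 1

Conditions 1 and 2, together with $L\le2\log p$, imply $N/n\to1$ and
$$
sh=o(\eta),\qquad s\sqrt{\log p/n_0}\to0,\qquad s\log p/n_0=o(\eta h). \tag{A.5}
$$
They also imply $\max(\eta L,K,\sqrt L)\le\Lambda=o(L)$, which is used in later sections.

*The lasso error.* Let $b^{(j)}$ be the $j$th column of $\Omega$ divided by $\omega_{jj}$, and put $\Delta_j=\hat b^{(j)}-b^{(j)}$ and $v=\max_k\sigma_{kk}$. The vector $\mathbf X_0b^{(j)}$ is $N(0,\omega_{jj}^{-1}\mathbf I)$ and is independent of the columns other than $j$. Also $\omega_{jj}^{-1}\le v$, and $\hat v/v\to1$ in probability.

A Gaussian union bound shows that, with probability tending to 1, its inner product with each other column is at most $(6v\hat vn_0\log p)^{1/2}\le n_0\lambda/2$ in magnitude, for all $j$. With $S$ the support of $b^{(j)}$, the basic inequality for the lasso then gives
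$$
\|\mathbf X_0\Delta_j\|^2/n_0+\lambda\|\Delta_j\|_1\le4\lambda\|(\Delta_j)_S\|_1\le4\lambda\sqrt{C_0s}\,\|\Sigma^{1/2}\Delta_j\|.
$$
Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c_1\exp(-c_2n_0)$ for absolute constants $c_1,c_2>0$,
$$
\|\mathbf X_0x\|/\sqrt{n_0}\ge\|\Sigma^{1/2}x\|/4-9\sqrt{v\log p/n_0}\,\|x\|_1\quad\text{for all }x\in\mathbb R^p .
$$
These two displays yield $\|\mathbf X_0\Delta_j\|/\sqrt{n_0}\ge\|\Sigma^{1/2}\Delta_j\|/8$, and hence
$$
\max_j\|\Sigma^{1/2}\Delta_j\|^2\le Cs\log p/n_0,\qquad\max_j\|\Delta_j\|_1\le Cs\sqrt{\log p/n_0}. \tag{A.6}
$$
We take (A.6) as the event in the lemma and condition on the pilot sample.

*The transformed vector.* Suppose $\|\hat B_1-\mathbf I\|_\infty\le1/2$, so that $\|\hat B_1^{-1}\|_\infty\le2$. By (4.1), $Y=\varepsilon+U$, where
$$
\varepsilon=X_{\mathcal A_1}-\mathbb E(X_{\mathcal A_1}\mid X_{\mathcal A_2}),\qquad U=\hat B_1^{-1}\mathbb E(\hat BX\mid X_{\mathcal A_2}).
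$$
The two terms are independent, and $\mathrm{Cov}(\varepsilon)=\Omega_{\mathcal A_1}^{-1}\succeq C_0^{-1}\mathbf I$.

Since $\langle b^{(j)},X\rangle$ is independent of $X_{\mathcal A_2}$, the $j$th coordinate of $\mathbb E(\hat BX\mid X_{\mathcal A_2})$ is $\mathbb E(\langle\Delta_j,X\rangle\mid X_{\mathcal A_2})$. Therefore $\max_j\|U_j\|_{L^2}\le2\max_j\|\Sigma^{1/2}\Delta_j\|$. Writing $\Gamma$ for the correlation matrix of $\varepsilon$, we obtain
$$
\max_e|R_e-\Gamma_e|\le Cs\log p/n_0=o(\eta h). \tag{A.7}
$$
Under $H_0$, $\|\hat B_1-\mathbf I\|_\infty\le\max_j\|\Delta_j\|_1\to0$ and $\Gamma=\mathbf I$. This proves (a).

*Inversion.* In case (b), (A.7) gives $\max_e|\Gamma_e|\le4h$. The matrix $\Theta=\Gamma^{-1}$ is a diagonal rescaling of $\Omega_{\mathcal A_1}$. Put $c_{jk}=-\Theta_{jk}/\Theta_{jj}$ for $j\ne k$. The identity $(\Theta\Gamma)_{jk}=0$ reads
$$
\Gamma_{jk}=c_{jk}+\sum_{l\ne j,k}c_{jl}\Gamma_{lk}.
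$$
The sum has at most $s$ nonzero terms, and $4sh\le1/2$. It follows first that $\max|c_{jk}|\le8h$, and then that $|\Gamma_{jk}-c_{jk}|\le32sh^2=o(\eta h)$. Finally, $\rho_{jk}$ is the signed geometric mean of $c_{jk}$ and $c_{kj}$, so it lies between them. Together with (A.7), this proves (b). ∎

### A.4 Three auxiliary lemmas

This section works in the setting of Proposition 1. We use two facts about $F_N$. Its even moments are at most those of $N(0,1)$, so
$$
\int\exp(xz)\,dF_N(z)\le\exp(x^2/2),\qquad F_N\{z>x\}\le\exp(-x^2/2)\qquad(x\ge0). \tag{A.8}
$$
Integrating its density over $[x,x+1]$ and using $L=o(N)$ gives
$$
F_N\{z>x\}\ge\exp\{-x^2/2-o(L)\}\quad\text{uniformly for }0\le x\le3\sqrt L. \tag{A.9}
$$

**Lemma A1.** Let $\pi_e(x)=\exp\{-(x-\sqrt N|R_e|)_+^2/2\}$. Uniformly over $0\le x\le2\sqrt L$ and distinct pairs $e,f$,
$$
q^{-o(1)}\pi_e(x)\le\mathbb P(|z_e|>x)\le\exp(C\Lambda)\,\pi_e(x),
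$$
$$
\mathbb P(|z_e|>x,\ |z_f|>x)\le\exp(C\Lambda)\,\pi_e(x)\pi_f(x).
$$

*Proof.* Write the three or four columns indexed by $e\cup f$ as $WR_*^{1/2}$. Here $R_*$ is the corresponding submatrix of $R$, and $W$ has independent standard normal entries. Let $z_e^0,z_f^0$ be the statistics computed from $W$. They are independent with law $F_N$, as one sees by conditioning on all columns except one in $e\setminus f$ and using rotation invariance.

Put $\Xi=W^{\mathrm T}W/N-\mathbf I$. By Bernstein's inequality, $\|\Xi\|\le Ch$ outside an event of probability at most $q^{-10}$. Since $\|R_*-\mathbf I\|\le Ch$, the Gram matrix of the columns divided by $N$ then equals $R_*+\Xi+O(h^2)$. Normalizing its diagonal gives
$$
|z_e-\sqrt NR_e-z_e^0|\le C\sqrt Nh^2\le\eta\sqrt L,
$$
and the same bound holds for $f$. Now apply (A.8) and (A.9). A shift of $\eta\sqrt L$ changes each exponent by $O(\eta L)=O(\Lambda)$. The exceptional event is negligible because $\pi_e(x)\ge q^{-2}$. ∎

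**Lemma A2.** For every pair $e$ and $t\in(0,1]$,
$$
\|P_t(z_e)\|_{L^2}\le q^{-t}\exp(C\Lambda),\qquad\|g_t(z_e)\|_{L^2}\le q^{-t/2}\exp(C\Lambda).
$$

*Proof.* The Gegenbauer recurrence is $zH_k=a_{k+1}H_{k+1}+a_kH_{k-1}$, with $H_0=1$, $a_0=0$ and
$$
a_k^2=\frac{Nk(k+N-3)}{(2k+N-2)(2k+N-4)}\in[k/4,k]\qquad(1\le k\le N/2).
$$
By induction, for $k\le K$,
$$
|H_k(z)|\le2^k\prod_{i=1}^k(1+|z|/\sqrt i)\le2^K\exp(2\sqrt K|z|).
$$
Since $I_t(z)\le\exp(x_t|z|-x_t^2)$, (A.8) gives
$$
\int I_t(z)\exp(2\sqrt K|z|)\,dF_N\le2q^{-t}\exp(2x_t\sqrt K+2K).
$$
Consequently $|P_t(z)|\le q^{-t}\exp(C\Lambda+2\sqrt K|z|)$.

As in (A.2), the likelihood ratio of the two columns in $e$ against independence has second moment $(1-R_e^2)^{-N}\le\exp(CL)$. The Cauchy–Schwarz inequality and (A.8) therefore give $\mathbb E\exp(\sqrt L|z_e|)\le\exp(CL)$. Jensen's inequality with exponent $4\sqrt{K/L}\le1$ yields $\mathbb E\exp(4\sqrt K|z_e|)\le\exp(C\Lambda)$. This proves the first bound for every pair $e$.

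The second bound is asserted, and used, only for pairs with $|R_e|\le\eta h$. For those pairs it follows from the first bound and Lemma A1, since $\pi_e(x_t)\le q^{-t}\exp(C\eta L)$. ∎

**Lemma A3.** Let $j\in\mathcal A_1$ and $J\subset\mathcal A_1\setminus\{j\}$, with $|J|\le3$ and $|R_{jl}|\le\eta h$ for all $l\in J$. Then, for $k\in J$ and $t\in(0,1]$,
$$
\big\|\mathbb E\{g_t(z_{jk})\mid y_l,\ l\in J\}\big\|_{L^2}\le q^{-2}.
$$

*Proof.* Gaussian regression shows that a positive multiple of $y_j$ equals $v+w$. Here $w\sim N(0,\mathbf I_N)$ is independent of $(y_l)_{l\in J}$, and $v$ is a linear combination of these columns. Moreover $v\sim N(0,\vartheta^2\mathbf I_N)$ with $\vartheta^2\le4\eta^2h^2$. Condition on $(y_l)_{l\in J}$ and rotate so that $y_k$ points along the first axis. Then $g_t(z_{jk})=G(v+w)$, where $G(w)=g_t(\sqrt Nw_1/\|w\|)$.

We claim that $G$ is orthogonal, under $N(0,\mathbf I_N)$, to every monomial of degree below $K$. If one of $w_2,\dots,w_N$ has an odd exponent, this follows by symmetry. Otherwise write $w=\|w\|(x,\sqrt{1-x^2}\,\phi)$, where $\|w\|$, $x$ and the unit vector $\phi$ are independent and $\sqrt Nx\sim F_N$. The monomial is then a function of $(\|w\|,\phi)$ times a polynomial in $x$ of degree below $K$. The claim follows from the definition of $g_t$.

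Also $\mathbb EG(w)^2\le1$, since $g_t$ is an orthogonal projection of an indicator. The likelihood ratio of $v+w$ against $w$ is $\exp(\langle v,w\rangle-\|v\|^2/2)$. Its Hermite component of degree $i$ has squared norm $\|v\|^{2i}/i!$. Hence
$$
\{\mathbb E_wG(v+w)\}^2\le\sum_{i\ge K}\frac{\|v\|^{2i}}{i!}\le\eta^K\exp(\|v\|^2/\eta).
$$
The expectation of the right side is $\eta^K(1-2\vartheta^2/\eta)^{-N/2}\le q^{-5+8\eta}\le q^{-4}$. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* We have
$$
T(t)-\sum_{e\in E}I_t(z_e)=\sum_{e\notin E}g_t(z_e)-\sum_{e\in E}P_t(z_e).
$$
By the first bound of Lemma A2, the last sum has norm at most $|E|q^{-t}\exp(C\Lambda)$.

For the other sum, consider $e,f\notin E$, so that $|R_e|,|R_f|\le\eta h$ and the second bound of Lemma A2 applies. Call $(e,f)$ *separated* if some vertex belongs to exactly one of them and is not joined by $E$ to any other vertex of $e\cup f$. Condition on the columns of those other vertices. Lemmas A2 and A3 then give
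$$
|\mathbb E\,g_t(z_e)g_t(z_f)|\le q^{-2}\exp(C\Lambda).
$$
The separated terms therefore contribute at most $\exp(C\Lambda)$ to the second moment.

If $(e,f)$ is not separated, one of the following holds.

- $e=f$. There are at most $q$ such terms.
- $e=\{j,k\}$ and $f=\{j,l\}$ with $\{k,l\}\in E$. There are at most $2p_1|E|$ such terms.
- $e$ and $f$ are disjoint, and the members of $E$ joining them cover all four vertices. These members contain a perfect matching between $e$ and $f$, so there are at most $2|E|^2$ such terms.

Each of these terms is at most $q^{-t}\exp(C\Lambda)$ in magnitude, by the Cauchy–Schwarz inequality. Since $p_1\le2\sqrt q$ and $t\le1$,
$$
\mathbb E\Big\{\sum_{e\notin E}g_t(z_e)\Big\}^2\le(q+|E|^2)q^{-t}\exp(C\Lambda). \qquad∎
$$

*Proof of Theorem 3.* Condition on a pilot sample in the event of Lemma 1. The $z_e$ are scale invariant, so we may take $Y\sim N(0,R)$.

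By Lemma 1(a), the first criterion in (4.2) is not met and $\max_e|R_e|\le\eta h$. By Lemma A1, the second criterion has probability at most $q\cdot q^{-2+o(1)}$. By Proposition 1 with $E=\emptyset$ and Markov's inequality, the third has probability at most
$$
\lceil L\rceil\exp(C\Lambda-2\sqrt{\Lambda L}).
$$
This tends to zero because $\sqrt L\le\Lambda=o(L)$. ∎

### A.6 Proof of Theorem 4

*Step 1: reduction.* Condition on a pilot sample in the event of Lemma 1. We may assume $\|\hat B_1-\mathbf I\|_\infty\le1/2$, since otherwise the test rejects. Again take $Y\sim N(0,R)$.

For a fixed pair $e$, the three sample second moments have variance at most $2/N$. Hence $z_e-\sqrt NR_e=O_p(1)$ uniformly in $R$. If some $|R_e|>3h$, the second criterion in (4.2) is therefore met with probability tending to 1.

It remains to treat $\max_e|R_e|\le3h$. Let $E=\{e:\rho_e\ne0\}$ and $E_1=\{e:|\rho_e|\ge\sqrt{2rL/n}\}$, so that $|E_1|\ge m$ and $|E|\le|E_1|+p_1$. Fix $r'\in(\mathrm{DB}(\beta),r)$. By Lemma 1(b), Proposition 1 applies to $E$, and $\sqrt N|R_e|\ge\sqrt{2r'L}$ for $e\in E_1$.

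*Step 2: the threshold.* Put $t_*=\min(4r',1)$ and $a=(\sqrt{t_*}-\sqrt{r'})_+^2$. Then
$$
a\le t_*/4,\qquad 1-\beta-a>(1-t_*)/2 .
$$
For $r'\le1/4$, the second inequality says $r'>\beta-1/2$, which holds because $\mathrm{DB}(\beta)\ge\beta-1/2$. For $r'>1/4$, it says $(1-\sqrt{r'})_+^2<1-\beta$. This is immediate if $\beta\le3/4$, and follows from $r'>\mathrm{DB}(\beta)$ otherwise.

Choose $c>0$ with
$$
4c<\min\{t_*/4,\ 1-\beta-a-(1-t_*)/2\}. \tag{A.10}
$$
Choose $t'\in(t_*,2)$ with $(\sqrt{t'}-\sqrt{r'})_+^2<a+c$. Let $t$ be the largest point of $\mathcal T$ not exceeding $t_*$, so that $t_*-t\le1/L$.

*Step 3: exceedances among the edges.* Let $S=\sum_{e\in E_1}I_{t'}(z_e)$. Lemma A1 gives
$$
\mathbb ES\ge2|E_1|q^{-a-c}\ge1,\qquad\mathbb ES^2\le\mathbb ES+q^{o(1)}(\mathbb ES)^2 .
$$
By the Paley–Zygmund inequality, the event $\mathcal B=\{S\ge|E_1|q^{-a-c}\}$ has probability at least $q^{-o(1)}$.

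We now lower the threshold from $t'$ to $t$ to raise this probability to $1-o(1)$. Write $(y_1,\dots,y_{p_1})=WR^{1/2}$ with $W$ standard Gaussian, and regard $\mathcal B$ as a set of matrices $W$. For the Frobenius distance, Gaussian concentration (Maurey, 1991) states that
$$
\mathbb P\{\mathrm{dist}(W,\mathcal B)\ge x\}\le\exp(-x^2/4)/\mathbb P(\mathcal B).
$$
Take $x=(x_{t'}-x_{t_*})/8$, a fixed positive multiple of $\sqrt L$. With probability tending to 1, there is $W'\in\mathcal B$ with $\|W-W'\|_F<x$. Also $\min_j\|y_j\|\ge\sqrt N/2$ with probability tending to 1, since $L=o(N)$.

The columns of $R^{1/2}$ are unit vectors, so replacing $W$ by $W'$ moves each $y_j$ by at most $x$. It thus moves each $y_j/\|y_j\|$ by at most $4x/\sqrt N$, and each $z_e$ by at most $8x$. Every exceedance of $x_{t'}$ under $W'$ is therefore an exceedance of $x_t$ under $W$. With probability tending to 1,
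$$
\sum_{e\in E}I_t(z_e)\ge|E_1|q^{-a-c}\ge q^{(1-t_*)/2+3c}. \tag{A.11}
$$

*Step 4: conclusion.* By Proposition 1 and Markov's inequality, with probability tending to 1,
$$
\Big|T(t)-\sum_{e\in E}I_t(z_e)\Big|\le(q^{1/2}+|E_1|)\,q^{-t_*/2+c}.
$$
By (A.10) and $a\le t_*/4$, this bound is $o(|E_1|q^{-a-c})$. Hence (A.11) gives $\mathcal M\ge q^{2c}>\exp(\sqrt{\Lambda L})$ with probability tending to 1.

All bounds are uniform over $\mathcal V(\beta,r,s)$ and over the pilot event, which proves the first assertion. By Theorem 3, $\psi_n\in\mathcal W_\alpha$ for large $n$. Condition 1 implies $L=o(n)$, so Theorem 1 gives the second assertion. ∎

### A.7 Proofs of the corollaries

In Corollary 1, $\kappa_n=O(n^{\nu-1/2}\sqrt{\log n})$, so Conditions 1 and 2 hold with $\eta=1/\log n$. The result follows from (2.3) and Theorems 1, 3 and 4.

In Corollary 2, sufficiency is Theorem 4. For necessity, suppose $\kappa_n\ge\kappa>0$ along a subsequence. Necessarily $\zeta<1$. Take $\beta\in(1-\zeta/4,1)$. Then $m\le p^{\zeta/2}$, so $p_2\ge mnp^{\zeta/2}$. Theorem 2, applied along the subsequence with $\zeta/2$ in place of $\zeta$, gives some $r>\mathrm{DB}(\beta)$ at which the minimax power does not tend to 1. ∎
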